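# Necessary and sufficient conditions for norm convergence of gradient-projection algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient-projection algorithm for minimizing a convex function $f$ with Lipschitz gradient over a closed convex subset $C$ of a Hilbert space may converge only weakly. We determine exactly when norm convergence is guaranteed, both for the relaxed algorithm and for the accelerated one (FISTA), assuming standard parameters and the existence of a solution. Given $C$ and $S$, norm convergence holds for all objectives with solution set $S$ if and only if the pair $(C,S)$ has a property of Kadec–Klee type. In particular, it holds for all problems on $C$ if and only if $C$ is locally compact, and for all problems with solution set $S$ if and only if the affine hull of $S$ has finite codimension. Given $f$, it holds for all constraint sets if and only if $\nabla f$ is demiregular outside the interior of the set of unconstrained minimizers. Finally, for the relaxed algorithm, a regular rate $(\delta_n)$, and a pair $(C,S)$ without the above property, an objective error of order $O(\delta_n)$ forces norm convergence if and only if $\sum_n\sqrt{\delta_n/n}<\infty$.

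**AMS subject classifications:** Primary 90C25, 47J25; secondary 47H09, 65K10.

**Keywords and phrases:** Gradient-projection, FISTA, strong convergence, Fejér monotonicity, Kadec–Klee property, demiregularity.

## 1. Introduction

Let $H$ be a real Hilbert space and fix $L>0$. By a *problem* we mean

$$\min\{f(x):x\in C\},\tag{1}$$

where $C\subset H$ is closed and convex, $f:H\to\mathbb R$ is convex and $L$-smooth (that is, $\nabla f$ is $L$-Lipschitz), and the solution set $S$ is nonempty. We write $F=f-\min_Cf$.

The relaxed gradient-projection algorithm (RGPA) starts from $x_0\in C$ and sets

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_C(x_n-\gamma_n\nabla f(x_n)),\tag{2}$$

where $P_C$ is the metric projection. We always assume that

$$0<\underline\alpha\le\alpha_n\le1,\qquad 0<\underline\gamma\le\gamma_n\le\overline\gamma<2/L.\tag{3}$$

The choice $\alpha_n\equiv1$ gives the classical algorithm [14]. Our starting point is the following result of Xu.

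**Theorem 1.1** ([20, Theorems 3.1 and 3.3]). *Under (3), the sequence (2) converges weakly to a point of $S$, and $F(x_n)=O(1/n)$.*

The accelerated gradient-projection algorithm (AGPA) is FISTA [6] applied to (1). It starts from $y_0=x_0\in C$ and sets

$$x_{n+1}=P_C(y_n-\gamma\nabla f(y_n)),\qquad y_{n+1}=x_{n+1}+\frac{t_n-1}{t_{n+1}}(x_{n+1}-x_n).\tag{4}$$

Here we always assume that

$$0<\gamma\le 1/L,\qquad t_0=1,\qquad t_n\ge1,\qquad t_{n+1}^2-t_{n+1}\le t_n^2,\qquad \inf_n\frac{t_n}{n+1}>0.\tag{5}$$

This covers the parameters of [6] and [9]. Weak convergence was proved in [9] for the parameters introduced there. The critical case was settled in [7, 13]; see also [5].

Neither algorithm converges in norm in general. Xu [19] showed this for the gradient-projection algorithm by means of Hundal's example [12], and a counterexample for FISTA appeared recently in [21]. Related examples are in [2, 4, 10, 11]. For this reason [19, 20] turn to the viscosity method

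$$x_{n+1}=\theta_nh(x_n)+(1-\theta_n)P_C(x_n-\gamma_n\nabla f(x_n)),$$

where $h:C\to C$ is a contraction. With stepsizes as in (3), it converges in norm if $\theta_n\to0$, $\sum\theta_n=\infty$ and $\gamma_{n+1}-\gamma_n\to0$ [20, Theorem 3.2].

When is such a modification actually needed? Several conditions are known to make it unnecessary for (2). One is local compactness of $C$. Another is $\operatorname{int}S\ne\emptyset$; see [15] and [3, Proposition 5.10]. A third is demiregularity of $\nabla f$ on $S$, introduced by Attouch, Briceño-Arias and Combettes [1]. Here $\nabla f$ is *demiregular at* $x^*$ if

$$v_n\rightharpoonup x^*\ \text{ and }\ \nabla f(v_n)\to\nabla f(x^*)\quad\Longrightarrow\quad v_n\to x^*.$$

These conditions are sufficient, while the counterexamples cited above use specially designed data. They do not decide what happens for a prescribed constraint set, solution set or objective.

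We give necessary and sufficient conditions in each of these cases. For $x^*\in S$ define the seminorm

$$|v|_{S,x^*}=\sup\{|\langle v,s-x^*\rangle|:s\in S,\ \|s-x^*\|\le1\},\qquad v\in H.$$

**Definition 1.1.** A pair of nonempty closed convex sets $(C,S)$ with $S\subset C$ has *property* (K) if

$$v_n\in C,\quad v_n\rightharpoonup x^*\in S,\quad |v_n-x^*|_{S,x^*}\to0\qquad\Longrightarrow\qquad\|v_n-x^*\|\to0.$$

Our results are as follows. The first two hold for both RGPA and AGPA, and convergence is understood from every starting point.

1. Norm convergence holds for all problems with constraint set $C$ and solution set $S$ if and only if $(C,S)$ has property (K) (Theorem 3.1). If only $C$ is prescribed, the exact condition is local compactness. If only $S$ is prescribed, it is finite codimension of the affine hull of $S$.
2. Norm convergence holds for all problems with objective $f$ if and only if $\nabla f$ is demiregular outside $\operatorname{int}(\operatorname{argmin}_Hf)$ (Theorem 3.2).
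3. For RGPA and a pair without property (K), we find which regular improvements of the rate in Theorem 1.1 force norm convergence (Theorem 3.3). For example, $F(x_n)=O(1/(n\log^pn))$ does so if and only if $p>2$.

Sufficiency of (K) rests on Dini's theorem: the usual energy estimates make weak convergence uniform on bounded subsets of $S$. For necessity we use a slowly turning spiral, an idea that goes back to [2, 10, 12]. The new points are that the spiral can be placed inside any data violating the criterion, and that every method satisfying the usual energy estimates is forced to follow it.

## 2. Preliminaries

We write $B$ for the closed unit ball and $d_K$ for the distance to a set $K$. We use three standard facts.

- A closed convex set is locally compact if and only if its bounded closed subsets are compact.
- A closed convex absorbing subset of a Hilbert space is a neighborhood of $0$, by Baire's theorem.
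- If $v_n\rightharpoonup0$, $\|v_n\|=a>0$ and numbers $\varepsilon_i>0$ are given, the Gram–Schmidt process yields a subsequence and an orthonormal sequence $(e_i)$ with $\|v_{n_i}-ae_i\|\le\varepsilon_i$. The $e_i$ may be taken orthogonal to a prescribed vector.

**Lemma 2.1** (cf. [18]). *Let $a_n\ge0$ and $a_{n+1}\le(1-\tau_n)a_n+\tau_nb_n$, where $\tau_n\in[0,1]$, $\sum\tau_n=\infty$ and $b_n\to0$. Then $a_n\to0$.*

**Lemma 2.2** (cf. [6]). *Let $x\in H$, $y\in C$, $\gamma>0$ and $w=P_C(x-\gamma\nabla f(x))$. Then*

$$\|w-y\|^2\le\|x-y\|^2+2\gamma(F(y)-F(w))+(\gamma L-1)\|w-x\|^2.$$

*Proof.* The projection inequality, convexity and $L$-smoothness give

$$\langle w-x,w-y\rangle\le\gamma\langle\nabla f(x),y-w\rangle\le\gamma(f(y)-f(w))+\frac{\gamma L}2\|w-x\|^2.$$

Twice the left side equals $\|w-x\|^2+\|w-y\|^2-\|x-y\|^2$. □

A *method* is a rule that assigns to each problem and each $x_0\in C$ a sequence $(x_n)$ in $C$ starting at $x_0$. It *converges in norm on a problem* if this sequence converges in norm for every $x_0\in C$. The next definition isolates the estimates that we need.

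**Definition 2.1.** A method is *dissipative* if there are constants $\kappa>0$ and $\rho\ge1$ with the following property. For every problem and every $x_0\in C$, there exist $z_n\in H$, $r_n\ge0$ and $\tau_n$ such that $z_0=x_0$, $r_0\le\kappa F(x_0)$, and for all $n\ge0$:

- (D1) $\|z_{n+1}-y\|^2+r_{n+1}\le\|z_n-y\|^2+r_n+\kappa(n+1)^{\rho-1}F(y)$ for every $y\in C$;
- (D2) $x_{n+1}=(1-\tau_n)x_n+\tau_nz_{n+1}$ and $1/(n+1)\le\tau_n\le1$;
- (D3) $n^\rho F(x_n)\le\kappa\,(d_S(x_0)^2+F(x_0))$.

**Lemma 2.3.** *RGPA under (3) and AGPA under (5) are dissipative.*

*Proof.* For RGPA put $w_n=P_C(x_n-\gamma_n\nabla f(x_n))$ and $\sigma=1/\overline\gamma-L/2>0$. Convexity and Lemma 2.2 with $x=y=x_n$ give

$$F(x_{n+1})\le(1-\alpha_n)F(x_n)+\alpha_nF(w_n)\le F(x_n)-\sigma\alpha_n\|w_n-x_n\|^2.\tag{6}$$

Set $z_n=x_n$, $\tau_n=1$ and $r_n=F(x_n)/\sigma$. Since $\gamma_nL-1\le1$, Lemma 2.2, (6) and convexity of the squared norm yield

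$$\|x_{n+1}-y\|^2+r_{n+1}+2\alpha_n\gamma_nF(w_n)\le\|x_n-y\|^2+r_n+2\overline\gamma F(y).$$

Thus (D1) and (D2) hold with $\rho=1$. Summing with $y=P_Sx_0$ gives $2\underline\gamma\sum\alpha_nF(w_n)\le d_S(x_0)^2+r_0$. The first inequality in (6) gives $\underline\alpha\sum F(x_n)\le F(x_0)+\sum\alpha_nF(w_n)$. As $F(x_n)$ is nonincreasing, (D3) follows.

For AGPA put $z_0=x_0$, $r_0=0$, and

$$\tau_n=1/t_n,\qquad z_{n+1}=x_n+t_n(x_{n+1}-x_n),\qquad r_{n+1}=2\gamma t_n^2F(x_{n+1}).$$

From $(t_{n+1}-1)^2\le t_n^2$ we get $t_n\le n+1$, so (D2) holds. Also $y_n=(1-\tau_n)x_n+\tau_nz_n$. Apply Lemma 2.2 at $y_n$ with the comparison point $(1-\tau_n)x_n+\tau_ny$, and multiply by $t_n^2$. This gives

$$\|z_{n+1}-y\|^2+r_{n+1}\le\|z_n-y\|^2+2\gamma(t_n^2-t_n)F(x_n)+2\gamma t_nF(y).$$

The middle term on the right is at most $r_n$, so (D1) holds with $\rho=2$. Taking $y=P_Sx_0$ gives $r_n\le d_S(x_0)^2$, and (D3) follows from (5). □

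An *$\ell$-profile* is a convex $C^1$ function $\varphi:[0,\infty)\to[0,\infty)$ such that $\varphi(0)=\varphi'(0)=0$, $\varphi'>0$ on $(0,\infty)$, and $\varphi'$ is $\ell$-Lipschitz. Small positive multiples of $t^2$ are examples.

**Lemma 2.4.** *If $\varphi$ is an $\ell$-profile and $K$ is nonempty, closed and convex, then $\varphi\circ d_K$ is convex and $\ell$-smooth. Its gradient is $0$ on $K$ and equals $\varphi'(d_K(x))(x-P_Kx)/d_K(x)$ elsewhere.*

*Proof.* Convexity is clear. Put $\psi(v)=\varphi(\|v\|)$. Since $\ell t^2/2-\varphi(t)$ is convex and nondecreasing, $\frac\ell2\|\cdot\|^2-\psi$ is convex. Hence, with $v=x-P_Kx$,

$$\varphi(d_K(x+u))\le\psi(v+u)\le\varphi(d_K(x))+\langle\nabla\psi(v),u\rangle+\frac\ell2\|u\|^2.$$

A continuous convex function with such an upper bound at every point is differentiable with the indicated gradient, and it is $\ell$-smooth [3, Theorem 18.15]. □

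Call a positive sequence $(\delta_n)_{n\ge1}$ a *regular rate* if $(n\delta_n)$ is nonincreasing and $\inf_n\delta_{2n}/\delta_n>0$. For example, $1/(n\log^p(n+1))$ is a regular rate for every $p\ge0$.

**Lemma 2.5.** *Let $(\delta_n)$ be a regular rate with $\sum\sqrt{\delta_n/n}=\infty$, and let $a,\theta,\ell,\varepsilon>0$. There is an $\ell$-profile $\varphi$ with $\varphi(a)\le\varepsilon\delta_1$ such that every nonnegative sequence with*

$$\xi_0\le a,\qquad \xi_{n+1}\le\xi_n-\theta\varphi'(\xi_n)$$

*satisfies $\varphi(\xi_n)\le\varepsilon\delta_n$ for all $n\ge1$.*

*Proof.* Put $\beta_j=(2^j\delta_{2^j})^{1/2}$. For some $c\ge1$ we have $\beta_{j+1}\le\beta_j\le c\beta_{j+1}$, and $\sum\beta_j=\infty$ by condensation. Choose $\eta>0$, then $J$, then $J'\ge J$, so that

$$\frac{16c^3\eta^2}\theta\le\varepsilon,\qquad\frac{4c}{\theta2^J}\le\ell,\qquad\eta\sum_{j=J}^{J'}\beta_j\ge a.$$

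For $j\ge J$ define

$$h_j=\eta\beta_j\min\{1,2^{J'-j}\},\qquad b_j=\sum_{i\ge j}h_i,\qquad g_j=\frac{h_j}{\theta2^j}.$$

Then $h_{j+1}\le h_j\le2ch_{j+1}$, $b_J\ge a$, and both $b_j$ and $g_j$ decrease to $0$.

Let $\varphi(0)=\varphi'(0)=0$ and $\varphi'(b_{j+1})=g_j$ for $j\ge J$. Extend $\varphi'$ linearly between these points and as a constant on $[b_{J+1},\infty)$. On $[b_{j+1},b_j]$ we have $\varphi'\le4cg_j$, and the slope of $\varphi'$ is at most $4cg_j/h_j\le\ell$. So $\varphi$ is an $\ell$-profile, and

$$\varphi(b_j)\le4c\sum_{i\ge j}g_ih_i\le\frac{8ch_j^2}{\theta2^j}\le\frac{16c^3\eta^2}\theta\,\delta_{2^{j+1}}\le\varepsilon\delta_{2^{j+1}}.\tag{7}$$

The sequence $(\xi_n)$ is nonincreasing and $\xi_0\le b_J$. We claim that $\xi_{2^j}\le b_j$ for $j\ge J$. Suppose that this holds for $j$ but $\xi_{2^{j+1}}>b_{j+1}$. Then each of the $2^j$ intervening steps decreases $\xi_n$ by at least $\theta g_j$. Hence $\xi_{2^{j+1}}\le b_j-h_j=b_{j+1}$, a contradiction.

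Now apply (7) with $2^j\le n<2^{j+1}$ if $n\ge2^J$, and with $j=J$ otherwise. The case $j=J$ also bounds $\varphi(a)$. □

Given an orthonormal sequence $(e_i)_{i\ge0}$, define its *spiral* $(q_k)_{k\ge1}$ by

$$q_k=(\cos\vartheta_k)e_i+(\sin\vartheta_k)e_{i+1},\qquad\vartheta_k=\frac\pi2\cdot\frac{k-2^i}{2^i},\qquad2^i\le k<2^{i+1}.\tag{8}$$

**Lemma 2.6.** *Let $a>0$ and $\|p_k-\frac a2q_k\|=O(k^{-2})$. Then $p_k\rightharpoonup0$, the sequence $(p_k)$ does not converge in norm, and there is $c>0$ such that for all $k$,*

$$\|p_{k+1}-p_k\|\le\frac ck,\qquad\langle p_{k+1}-p_k,x-p_k\rangle\ge-\frac c{k^2}\quad\text{for }x\in\{0\}\cup\{p_l:l\ge k\}.$$

*Proof.* We have $q_k\rightharpoonup0$ and $\|q_k\|=1$. For $2^i\le k<2^{i+1}$, the vector $q_{k+1}-q_k$ has norm at most $\pi/2^{i+1}\le\pi/k$. It is a positive multiple of $-(\sin\vartheta)e_i+(\cos\vartheta)e_{i+1}$, where $\vartheta=\vartheta_k+\pi/2^{i+2}$.

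The inner product of the latter vector with $q_l$, $l>k$, equals $\sin(\vartheta_l-\vartheta)$ if $l<2^{i+1}$, equals $\cos\vartheta\cos\vartheta_l$ if $2^{i+1}\le l<2^{i+2}$, and vanishes otherwise. It is therefore nonnegative. Since $\langle q_{k+1}-q_k,q_k\rangle\le0$, we get $\langle q_{k+1}-q_k,x-q_k\rangle\ge0$ for $x=0$ and for $x=q_l$, $l\ge k$. Passing from the points $\frac a2q_l$ to the points $p_l$ changes the corresponding inner products by $O(k^{-2})$, uniformly in $l\ge k$. □

## 3. Main results

We first strengthen weak convergence. The first paragraph of the proof is the known argument (see [5, 7, 13]). The uniformity in (9) is the addition that we need.

**Proposition 3.1.** *Let $S$ be nonempty, closed and convex, let $(x_n)$ and $(z_n)$ satisfy (D2), and let $r_n\ge0$. Suppose that $\Phi_n(s)=\|z_n-s\|^2+r_n$ is nonincreasing in $n$ for each $s\in S$, and that all weak cluster points of $(x_n)$ lie in $S$. Then there is $x^*\in S$ such that*

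$$x_n\rightharpoonup x^*\qquad\text{and}\qquad|x_n-x^*|_{S,x^*}\to0.\tag{9}$$

*In particular, (9) holds for every sequence generated by a dissipative method.*

*Proof.* The sequence $(z_n)$ is bounded, and so is $(x_n)$ by (D2). For $s,s'\in S$, convergence of $\Phi_n(s)-\Phi_n(s')$ shows that $\langle z_n,s-s'\rangle$ converges. By (D2) and Lemma 2.1, $\langle x_n,s-s'\rangle$ has the same limit. Taking for $s,s'$ two weak cluster points of $(x_n)$, we find $s=s'$. Thus $x_n\rightharpoonup x^*\in S$, and $\langle z_n-x^*,s-x^*\rangle\to0$ for every $s\in S$.

Let $\Phi_\infty=\lim\Phi_n(x^*)$ and consider

$$\Psi_n(s)=\Phi_n(s)-\|s-x^*\|^2-\Phi_\infty=\Phi_n(x^*)-\Phi_\infty-2\langle z_n-x^*,s-x^*\rangle.$$

These functions are weakly continuous, and they decrease pointwise to $0$ on the weakly compact set $S\cap(x^*+B)$. By Dini's theorem they converge uniformly there. Hence $|z_n-x^*|_{S,x^*}\to0$. Applying the seminorm to (D2) and using Lemma 2.1 gives (9).

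For a dissipative method, the hypotheses follow from (D1), (D3) and weak lower semicontinuity of $f$. □

The next result produces failure of norm convergence. Its hypotheses concern only the problem and do not mention the method.

**Proposition 3.2.** *Consider a problem (1). Suppose that there are a bounded sequence $(p_k)_{k\ge1}$ in $C$, a constant $c$, and numbers $\lambda_0=1/2$, $0<\lambda_k\le\lambda_{k-1}^2$, such that:*

- (T1) *$(p_k)$ does not converge in norm, and $\|p_{k+1}-p_k\|\le c/k$;*
- (T2) *$F(p_k)\le\lambda_k^2$;*
- (T3) *$\langle p_{k+1}-p_k,x-p_k\rangle\ge-ck^{-2}(1+\|x\|)$ whenever $x\in C$ and $F(x)\le\lambda_k$.*

*Then, for each dissipative method and all sufficiently large $m$, the sequence starting at $x_0=p_m$ does not converge in norm.*

*Proof.* The letter $M$ denotes constants independent of $m$, $k$ and $n$. By (D1) with $y\in S$, (D2) and (D3),

$$\|z_n\|\le M,\qquad\|x_n\|\le M,\qquad n^\rho F(x_n)\le M.$$

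Put $N_k=\lceil\lambda_k^{-3/(2\rho)}\rceil$ and $\omega_k=N_{k-1}/N_k$. Then

$$F(x_{N_k})\le M\lambda_k^{3/2},\qquad N_k^\rho F(p_k)\le2^\rho\lambda_k^{1/2},\qquad\omega_k\le2\lambda_{k-1}^{3/(2\rho)}.\tag{10}$$

Since $\lambda_k\le2^{-2^k}$, both $\sum\lambda_k^{1/2}$ and $\sum\omega_k$ converge. Take $m$ so large that $F(x_{N_k})\le\lambda_k$ and $\omega_k<1$ for all $k\ge m$.

By (D2), $x_{N_k}$ is a convex combination of $x_{N_{k-1}}$ and the points $z_n$ with $N_{k-1}<n\le N_k$. The weight of $x_{N_{k-1}}$ is at most

$$\prod_{n=N_{k-1}}^{N_k-1}\frac n{n+1}=\omega_k.$$

Hence for $k\ge m$ there is a point

$$\bar z_k\in\operatorname{conv}\{z_n:N_{k-1}<n\le N_k\}\quad\text{with}\quad\|x_{N_k}-\bar z_k\|\le M\omega_k.\tag{11}$$

Apply (T3) to $x_{N_k}$. By (11), some index $n_k\in(N_{k-1},N_k]$ satisfies

$$\langle p_{k+1}-p_k,z_{n_k}-p_k\rangle\ge-M(k^{-2}+\omega_k).$$

Expanding the square and using (T1), we obtain

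$$\|z_{n_k}-p_{k+1}\|^2\le\|z_{n_k}-p_k\|^2+M(k^{-2}+\omega_k).\tag{12}$$

Set $n_{m-1}=0$. Between the times $n_{k-1}$ and $n_k$ use (D1) with $y=p_k$. By (10), the quantity $\|z_n-p_k\|^2+r_n$ increases by at most $M\lambda_k^{1/2}$ during this period. At time $n_k$ replace $p_k$ by $p_{k+1}$, using (12). Since $z_0=p_m$ and $r_0\le\kappa\lambda_m^2$, induction gives, for $k\ge m$ and $n_{k-1}\le n\le n_k$,

$$\|z_n-p_k\|^2+r_n\le\Delta_m:=\kappa\lambda_m^2+M\sum_{j\ge m}(\lambda_j^{1/2}+j^{-2}+\omega_j).$$

Thus each $z_n$ occurring in (11) is within $\sqrt{\Delta_m}$ of $p_k$ or of $p_{k+1}$. It follows that

$$\limsup_{k\to\infty}\|x_{N_k}-p_k\|\le\sqrt{\Delta_m}.$$

Now $\Delta_m\to0$, whereas $b=\limsup_{k,l\to\infty}\|p_k-p_l\|$ is positive. As soon as $2\sqrt{\Delta_m}<b$, the sequence $(x_{N_k})$ is not Cauchy. □

**Theorem 3.1.** *Let $S\subset C$ be nonempty closed convex sets. Fix a dissipative method, for instance RGPA under (3) or AGPA under (5). The following are equivalent.*

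*(i) The method converges in norm on every problem with constraint set $C$ and solution set $S$.*

*(ii) The pair $(C,S)$ has property (K).*

*If (ii) fails, there is a single such problem on which no dissipative method converges in norm.*

*Proof.* Proposition 3.1 shows that (ii) implies (i).

Suppose that (ii) fails. After a translation and passage to a subsequence, we have $0\in S$ and points $v_i\in C$ with $v_i\rightharpoonup0$, $|v_i|_{S,0}\to0$ and $\|v_i\|\ge a>0$. Since $C$ is convex and contains $0$, we may shrink the $v_i$ so that $\|v_i\|=a$. Passing to a further subsequence, we find an orthonormal sequence $(e_i)_{i\ge0}$ with

$$\|v_i-ae_i\|\le4^{-i},\qquad|v_i|_{S,0}\le4^{-i}.$$

With the angles of (8), put

$$p_k=\tfrac12\big((\cos\vartheta_k)v_i+(\sin\vartheta_k)v_{i+1}\big),\qquad2^i\le k<2^{i+1}.$$

This is a convex combination of $0$, $v_i$ and $v_{i+1}$, so $p_k\in C$ and $\|p_k\|\le a$. Since $4^{-i}\le4k^{-2}$, Lemma 2.6 applies to $(p_k)$, and $|p_k|_{S,0}\le4k^{-2}$.

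Define decreasing closed convex sets

$$K_k=\overline{\operatorname{conv}}\,(S\cup\{p_l:l\ge k\})\subset C,\qquad k\ge1.$$

Their intersection is $S$. Indeed, if $x\notin S$, choose $u$ and $\beta$ with $\sup_S\langle u,\cdot\rangle<\beta<\langle u,x\rangle$. Then $\beta>0$. As $p_l\rightharpoonup0$, we have $\langle u,\cdot\rangle\le\beta$ on $K_k$ for large $k$, so $x\notin K_k$.

Next we show that, for some constant $c$,

$$\langle p_{k+1}-p_k,x-p_k\rangle\ge-ck^{-2}(1+\|x\|)\quad\text{whenever }d_{K_k}(x)\le k^{-2}.\tag{13}$$

A point $x\in\operatorname{conv}(S\cup\{p_l:l\ge k\})$ can be written as $x=s+p$, with $s\in S$ and $p\in\operatorname{conv}(\{0\}\cup\{p_l:l\ge k\})$. In particular $\|s\|\le\|x\|+a$. By Lemma 2.6, $\langle p_{k+1}-p_k,p-p_k\rangle$ is bounded below by a constant multiple of $-k^{-2}$. Convexity of $S$ gives

$$|\langle p_{k+1}-p_k,s\rangle|\le\max\{1,\|s\|\}\,|p_{k+1}-p_k|_{S,0}\le8k^{-2}\max\{1,\|s\|\}.$$

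This proves the inequality in (13) for such $x$, and hence on $K_k$. Enlarging $c$ extends it to points within distance $k^{-2}$ of $K_k$.

We now build the objective. Put $\lambda_0=1/2$ and $\ell_k=2^{-k-1}L$. For $k=1,2,\dots$, choose any $\ell_k$-profile $\varphi_k$ with

$$\varphi_k(a)\le2^{-k}\lambda_{k-1}^2,\tag{14}$$

and then set $\lambda_k=\min\{\lambda_{k-1}^2,\varphi_k(k^{-2})\}$. Let

$$f(x)=\sum_{k\ge1}\varphi_k(d_{K_k}(x)).\tag{15}$$

Since $d_{K_k}(x)\le\|x\|$, the series and the series of gradients converge uniformly on bounded sets. By Lemma 2.4, $f$ is convex and $L$-smooth. It is nonnegative and vanishes exactly on $\bigcap K_k=S$. Hence the solution set is $S$, and $F=f$.

Condition (T1) holds by Lemma 2.6. Since $p_k\in K_l$ for $l\le k$,

$$f(p_k)\le\sum_{l>k}\varphi_l(a)\le\lambda_k^2,$$

which is (T2). Finally, $f(x)\le\lambda_k$ implies $d_{K_k}(x)\le k^{-2}$, so (13) gives (T3). Proposition 3.2 completes the proof. □

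**Corollary 3.1.** *Let $C$ be nonempty, closed and convex. A dissipative method converges in norm on every problem with constraint set $C$ if and only if $C$ is locally compact.*

*Proof.* In a locally compact $C$, weakly convergent sequences converge in norm. Otherwise $C$ contains a sequence that converges weakly, but not in norm, to some $x^*\in C$. Then $(C,\{x^*\})$ lacks property (K). □

**Corollary 3.2.** *For a nonempty closed convex set $S$ and a dissipative method, the following are equivalent.*

*(i) The method converges in norm on every problem with solution set $S$.*

*(ii) It converges in norm on every such problem with $C=H$.*

*(iii) The linear span of $S-S$, taken without closure, has finite codimension in $H$.*

*Proof.* For $x^*\in S$ put $D=(S-x^*)\cap B$. Then $\operatorname{span}(S-S)=\bigcup_{m\ge1}m(D-D)$.

Assume (iii), and choose a finite-dimensional subspace $E$ with $\operatorname{span}(S-S)+E=H$. The weakly compact convex set $D-D+(E\cap B)$ is absorbing, so it contains $\varepsilon B$ for some $\varepsilon>0$. Comparing support functions gives

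$$\varepsilon\|v\|\le2|v|_{S,x^*}+\|P_Ev\|,\qquad v\in H.$$

Hence every pair $(C,S)$ has property (K), and (i) follows. Clearly (i) implies (ii).

Assume (ii), so that $(H,S)$ has property (K). There are a finite-dimensional subspace $E$ and $\varepsilon>0$ with $|v|_{S,x^*}\ge\varepsilon\|v\|$ on $E^\perp$. Otherwise we could choose an orthonormal sequence $(u_n)$ with $|u_n|_{S,x^*}\to0$, and $x^*+u_n$ would violate (K). Thus the support function of the weakly compact convex set $P_{E^\perp}(D-D)$ is at least $\varepsilon\|\cdot\|$ on $E^\perp$. This set therefore contains $\varepsilon B\cap E^\perp$, and so $\operatorname{span}(S-S)+E=H$. □

**Remark 3.1.** Condition (iii) is considerably weaker than $\operatorname{int}S\ne\emptyset$. In $L^2(0,1)$ it holds for $\{x:x\ge0,\ \|x\|\le1\}$ and fails for $\{x:0\le x\le1\}$. Both sets have empty interior and dense affine hull.

The same criterion governs Mann's iteration.

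**Corollary 3.3.** *Let $S\subset C$ be nonempty closed convex sets, and let $0<\inf\alpha_n\le\sup\alpha_n<1$. The iteration $x_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n$ converges in norm for every $x_0\in C$ and every nonexpansive $T:C\to C$ with $\operatorname{Fix}T=S$ if and only if $(C,S)$ has property (K).*

*Proof.* The iterates converge weakly to a point of $S$ [16], and $\|x_n-s\|$ is nonincreasing for $s\in S$. Proposition 3.1, with $z_n=x_n$, $r_n=0$ and $\tau_n=1$, gives sufficiency. For necessity take $T=P_C(I-L^{-1}\nabla f)$ with $f$ from Theorem 3.1. □

We next prescribe the objective and let the constraint set vary.

**Theorem 3.2.** *Let $f$ be convex and $L$-smooth, and fix a dissipative method. The following are equivalent.*

*(i) The method converges in norm for every closed convex $C$ on which $f$ attains its minimum.*

*(ii) $\nabla f$ is demiregular at every point outside $\operatorname{int}(\operatorname{argmin}_Hf)$.*

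*If (ii) fails, there is a single bounded such $C$ on which no dissipative method converges in norm.*

*Proof.* Assume (ii), and let $x^*$ be the weak limit in (9). Since $f(x_n)\to f(x^*)$, the standard inequality for convex $L$-smooth functions gives

$$\|\nabla f(x_n)-\nabla f(x^*)\|^2\le2L\big(f(x_n)-f(x^*)-\langle\nabla f(x^*),x_n-x^*\rangle\big)\to0.$$

So $x_n\to x^*$ if $\nabla f$ is demiregular at $x^*$. Otherwise $x^*\in\operatorname{int}(\operatorname{argmin}_Hf)$. For a small fixed $t>0$, all the points $x^*+t(x_n-x^*)$ then lie in $S\cap(x^*+B)$. Hence $t\|x_n-x^*\|^2\le|x_n-x^*|_{S,x^*}\to0$.

Suppose now that (ii) fails. We may assume that it fails at $0$ and that $f(0)=0$. Put $Z=\{f\le0\}$. Then $0\notin\operatorname{int}Z$, since otherwise convexity would make $f$ constant near $0$, and $0$ would lie in $\operatorname{int}(\operatorname{argmin}_Hf)$.

There are $v_n\rightharpoonup0$ with $\nabla f(v_n)\to\nabla f(0)$ and $\|v_n\|\ge a>0$. We have $f(v_n)\le\langle\nabla f(v_n),v_n\rangle\to0$. Shrink the $v_n$ to norm $a$ and orthonormalize a subsequence. As $f$ is convex and Lipschitz on bounded sets, this yields an orthonormal sequence $(u_n)$ with

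$$\limsup_{n\to\infty}f(au_n)\le0.\tag{16}$$

*Step 1. We can choose $(u_n)$ and a unit vector $\nu$ so that*

$$f(v+t\nu)>0\quad\text{for all }v\in\operatorname{span}\{u_n\}\text{ and }t>0.\tag{17}$$

Let $D=Z\cap B$ and let $W=\bigcup_{m\ge1}mD$ be the convex cone generated by $Z$. If $W$ is not dense, there is a unit vector $\nu$ with $\langle\nu,\cdot\rangle\le0$ on $Z$. Choosing the $u_n$ orthogonal to $\nu$ gives (17).

Suppose that $W$ is dense. We claim that $W+E$ is meager for every finite-dimensional subspace $E$. It is the union of the closed sets $m(D+(E\cap B))$. If it were not meager, it would be a dense convex set with an interior point, and hence equal to $H$. Write $P=P_{E^\perp}$. The weakly compact convex set $PD$ would then be absorbing in $E^\perp$, and so would contain $\varepsilon B\cap E^\perp$ for some $\varepsilon>0$.

Given $v\in E$, take $w_n\in W$ with $w_n\to v$. Choose $w_n'\in W$ with $Pw_n'=-Pw_n$ and $\|w_n'\|\le\|Pw_n\|/\varepsilon$. Then $w_n+w_n'\in W\cap E$ and $w_n+w_n'\to v$. So the convex set $W\cap E$ is dense in the finite-dimensional space $E$, and therefore equals $E$. Consequently $W=W+E=H$. This makes $D$ absorbing, which contradicts $0\notin\operatorname{int}Z$ and proves the claim.

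By Baire's theorem, there is a unit vector $\nu$ outside the cone $W+\operatorname{span}\{u_n\}$. It satisfies (17).

*Step 2. Construction of $C$.* Let $G>0$ be a Lipschitz constant of $f$ on $(a+1)B$. Put $\varepsilon_0=1$ and $\lambda_0=1/2$. We select distinct vectors $e_0,e_1,\dots$ from $(u_n)$, together with positive numbers $\varepsilon_k$ and $\lambda_k$.

At stage $i\ge0$, the vectors $e_j$ with $j<i$ and the numbers with index $k<2^i$ have been chosen. For $k=2^i,\dots,2^{i+1}-1$ in turn, consider the compact set

$$Q_k=\{v+t\nu:v\in\operatorname{span}\{e_j:j<i\},\ \|v\|\le a,\ k^{-2}\varepsilon_{k-1}\le t\le1\}$$

and put

$$\lambda_k=\min\Big\{\lambda_{k-1}^2,\ \tfrac13\min_{Q_k}f\Big\},\qquad\varepsilon_k=\min\Big\{\varepsilon_{k-1},\ k^{-2},\ \frac{\lambda_k^2}{2G}\Big\}.$$

These numbers are positive by (17). Then choose $e_i$ so that, for all $1\le k<2^{i+1}$,

$$f(ae_i)\le\tfrac12\lambda_k^2,\qquad\sup_{x\in Q_k}|\langle\nabla f(x),ae_i\rangle|\le\lambda_k.\tag{18}$$

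This is possible by (16), because $u_n\rightharpoonup0$ and the sets $\nabla f(Q_k)$ are compact.

Let $(q_k)$ be the spiral of $(e_i)$, and define

$$p_k=\frac a2q_k+\varepsilon_k\nu,\qquad C=\overline{\operatorname{conv}}\{p_k:k\ge1\}.$$

Lemma 2.6 applies. In particular $p_k\rightharpoonup0$, so $0\in C$. By (17), $f\ge0$ on $C$. Thus $0$ is a solution and $F=f$.

*Step 3. Verification of (T1)–(T3).* Lemma 2.6 gives (T1). Fix $k$ with $2^i\le k<2^{i+1}$. The point $\frac a2q_k$ is a convex combination of $0$, $ae_i$ and $ae_{i+1}$. Hence (18) gives $f(p_k)\le\lambda_k^2/2+G\varepsilon_k\le\lambda_k^2$, which is (T2).

Let $x=\sum_l\mu_lp_l$ be a finite convex combination with $\sum_{l<k}\mu_l\ge k^{-2}$. Then $k^{-2}\varepsilon_{k-1}\le\sum_l\mu_l\varepsilon_l\le1$, so

$$x=x'+\sum_{j\ge i}\beta_jae_j\quad\text{with}\quad x'\in Q_k,\quad\beta_j\ge0,\quad\sum_j\beta_j\le1.$$

By convexity and (18),

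$$f(x)\ge f(x')+\sum_{j\ge i}\beta_j\langle\nabla f(x'),ae_j\rangle\ge3\lambda_k-\lambda_k=2\lambda_k.$$

Therefore every $x\in C$ with $f(x)\le\lambda_k$ is a limit of finite convex combinations with $\sum_{l<k}\mu_l<k^{-2}$. For these, Lemma 2.6 gives

$$\sum_l\mu_l\langle p_{k+1}-p_k,p_l-p_k\rangle\ge-\big(c+(\operatorname{diam}C)^2\big)k^{-2}.$$

This proves (T3), and Proposition 3.2 applies. □

For least-squares objectives, the gradient-projection algorithm is the projected Landweber iteration.

**Corollary 3.4.** *Let $f(x)=\frac12\|Ax-b\|^2$, where $A$ is a bounded linear operator between Hilbert spaces and $0<\|A\|^2\le L$. A dissipative method converges in norm for every closed convex $C$ on which $f$ attains its minimum if and only if $A$ has finite-dimensional kernel and closed range.*

*Proof.* Since $A\ne0$, the set $\operatorname{argmin}_Hf$ has empty interior. Demiregularity of $\nabla f$ at any point means that $v_n\rightharpoonup0$ and $Av_n\to0$ imply $v_n\to0$. This holds exactly when $A$ is bounded below on a closed subspace of finite codimension, which is the stated condition. □

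Finally, we ask which rates of decrease of the objective can replace property (K). Siegel and Wojtowytsch [17] related the length of a convex gradient trajectory to the decay of the objective, and the scale $1/(t\log^2t)$ appears in their work. The sufficiency of the series condition below is a length estimate of that kind. The main assertion is its necessity for norm convergence, for every pair without property (K).

**Theorem 3.3.** *Let $S\subset C$ be nonempty closed convex sets, let $(\delta_n)$ be a regular rate, and fix parameters satisfying (3). The following are equivalent.*

*(i) For every problem with constraint set $C$ and solution set $S$, every RGPA sequence with $F(x_n)=O(\delta_n)$ converges in norm.*

*(ii) The pair $(C,S)$ has property (K), or $\sum_{n\ge1}\sqrt{\delta_n/n}<\infty$.*

*Proof.* If (K) holds, apply Theorem 3.1. Suppose that the series converges. By (6), $\sigma\|x_{n+1}-x_n\|^2\le F(x_n)-F(x_{n+1})$. The Cauchy–Schwarz inequality gives

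$$\sum_{n=2^j}^{2^{j+1}-1}\|x_{n+1}-x_n\|\le\big(2^jF(x_{2^j})/\sigma\big)^{1/2}=O\big((2^j\delta_{2^j})^{1/2}\big).$$

The right side is summable by condensation, so $(x_n)$ converges in norm.

Suppose that (ii) fails. Repeat the construction in the proof of Theorem 3.1, taking each $\varphi_k$ from Lemma 2.5 with

$$\theta=\underline\alpha\,\underline\gamma,\qquad\ell=\ell_k,\qquad\varepsilon=2^{-k}\min\{1,\lambda_{k-1}^2/\delta_1\}.$$

Then (14) holds. For large $m$, the RGPA sequence for the objective (15) starting at $x_0=p_m$ therefore does not converge in norm. It remains to estimate $f(x_n)$.

Write $P_k=P_{K_k}$ and $d_k=d_{K_k}$, and fix $n$. By Lemma 2.4,

$$x_n-\gamma_n\nabla f(x_n)=\Big(1-\sum_j\mu_j\Big)x_n+\sum_j\mu_jP_jx_n,\qquad\mu_j=\gamma_n\frac{\varphi_j'(d_j(x_n))}{d_j(x_n)},$$

where $\mu_j=0$ if $d_j(x_n)=0$. Since $0\le\mu_j\le\gamma_n\ell_j\le2^{-j}$, this point belongs to $C$. Thus

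$$x_{n+1}=\Big(1-\alpha_n\sum_j\mu_j\Big)x_n+\alpha_n\sum_j\mu_jP_jx_n.$$

For $j\ge k$ we have $d_k(P_jx_n)=0$. For $j<k$ we have $d_k(P_jx_n)\le d_k(x_n)$, because $P_j$ is nonexpansive and fixes $K_k$. Convexity of $d_k$ now gives

$$d_k(x_{n+1})\le(1-\alpha_n\mu_k)d_k(x_n)\le d_k(x_n)-\theta\varphi_k'(d_k(x_n)).$$

Also $d_k(x_0)\le\|p_m\|\le a$. Lemma 2.5 yields $\varphi_k(d_k(x_n))\le2^{-k}\delta_n$. Summing over $k$, we get $F(x_n)\le\delta_n$ for all $n\ge1$, so (i) fails. □

**Remark 3.2.** The three theorems characterize guarantees over classes of problems. An individual problem may converge in norm for other reasons, such as symmetry of the objective (cf. [8]). Theorem 3.3 is proved only for RGPA, and we do not determine the corresponding threshold for AGPA.
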